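# The Degree of Transformed Trigonometric Approximation

Claude

*Autonomous unpublished manuscript*

Let $\phi$ be an order function. Periodic functions with values in the closure of an interval of values of $\phi$ are approximated uniformly by $\phi(T)$, where $T$ is a trigonometric polynomial. For every $\phi$ and every modulus of continuity $\omega$, the degree needed to approximate the whole class $H^\omega$ within a small tolerance is expressed by a Poisson integral, up to absolute constant factors in the degree and in the tolerance. Jackson's inequality holds if and only if $\phi^{-1}$ satisfies a quasisymmetry condition, and its best constant is comparable to the logarithm of the quasisymmetry constant. Under further conditions on $\phi$, an estimate by the second modulus of smoothness and an inverse theorem are obtained.

---

Let $\phi$ be an *order function* in the sense of Dunham [3, 4]: a continuous monotone map of $\mathbb R$ into $[-\infty,\infty]$ that takes no finite value twice. Let $J$ be a nonempty open interval of finite values of $\phi$, for example the set of all of them, and let $\bar J$ be its closure in $\mathbb R$. Let $\mathcal T_n$ be the real trigonometric polynomials of degree at most $n$. For a continuous $2\pi$-periodic $f$ with values in $\bar J$ define
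$$\rho_n(f)=\inf\{\|f-\phi(T)\|:T\in\mathcal T_n\},$$
the norm being the maximum norm. This is the deviation in the transformed linear problem of [4] on the circle, with factor $w=1$. We ask how the rate at which $\rho_n(f)$ decreases depends on $\phi$. In particular, for which order functions is Jackson's theorem true?

Existence, characterization, uniqueness and computation are treated in [3, 4]. For more recent computational work see [10]. If $\phi$ and $\phi^{-1}$ are Lipschitz, our question is settled by approximating $\phi^{-1}(f)$ uniformly. This is not possible for $\phi=\exp$ when $f$ has a zero. The closest earlier result known to us is that of Levin and Saff [9], extended in [8]: reciprocals of algebraic polynomials approximate a nonnegative $f$ within $C\omega(f,1/n)$. It concerns a single order function, namely $1/t$ for $t>0$, continued by $+\infty$.

Theorem 1 below gives matching upper and lower bounds for the worst case over $H^\omega$, with no regularity assumed of the order function. Theorem 2 characterizes the order functions for which Jackson's inequality holds. They include $\exp$, $1/t$ and certain singular functions, but not $\log$, and not every infinitely differentiable order function.

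## PRELIMINARIES

Periodic means $2\pi$-periodic. Replacing $\phi(t)$ by $\phi(-t)$ does not change $\rho_n$, so in proofs we take $\phi$ increasing. Let $\gamma=\phi^{-1}$ on $J$, and put
$$\mu[a,b]=|\gamma(b)-\gamma(a)|,\qquad J_a=\{y:[y-a,y+a]\subset J\}.$$
For $y\in J_a$ we have
$$|y-\phi(t)|\le a\quad\Longleftrightarrow\quad \gamma(y-a)\le t\le\gamma(y+a).\tag{1}$$

DEFINITION. A compact interval of positive length is *admissible* if the concentric interval of twice the length lies in $J$.

Let $\omega$ be a modulus of continuity: continuous, nondecreasing and subadditive on $[0,\infty)$, with $\omega(0)=0$ and $\omega\not\equiv0$. Then $\omega(t)\le(1+t/\delta)\,\omega(\delta)$. Let $H^\omega(I)$ consist of the periodic $f$ with values in $I$ such that $|f(x)-f(t)|\le\omega(|x-t|)$. Define
$$E_n=\sup\{\rho_n(f):f\in H^\omega(\bar J)\}.$$
We write $\omega(f,\cdot)$ and $\omega_2(f,\cdot)$ for the first two moduli of smoothness [11], and $\langle t\rangle$ for the distance from $t$ to $2\pi\mathbb Z$.

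For $\delta>0$ let
$$P_\delta u(x)=\int_{-\infty}^\infty u(x+t)\,p_\delta(t)\,dt,\qquad p_\delta(t)=\frac{\delta}{\pi(t^2+\delta^2)}.$$
Put $r=e^{-\delta}$. The operator $P_\delta$ multiplies $e^{ijx}$ by $r^{|j|}$. On periodic functions it is convolution over a period with $(1-r^2)/(2\pi|1-re^{it}|^2)$. In particular,
$$\int_0^{2\pi}\frac{r\,dt}{|1-re^{it}|^2}=\frac{\pi}{\sinh\delta}\le\frac\pi\delta.\tag{2}$$
The periodic kernel is at most $\coth(\delta/2)/2\pi$. Hence, if $\delta\le1$ and $\chi$ is the characteristic function of $\{t:\langle t\rangle<\delta\}$, then
$$P_\delta\chi\le(\delta/\pi)\coth(\delta/2)<3/4.\tag{3}$$

Finally, if $q$ is an algebraic polynomial of degree at most $N$ without zeros in $|z|<1$, then
$$|q(re^{ix})|\ge r^{N/2}|q(e^{ix})|,\qquad 0<r<1.\tag{4}$$
This follows by factoring $q$, since $|1-rs|^2-r|1-s|^2=(1-r)(1-r|s|^2)\ge0$ for $|s|\le1$.

## THE MODULUS OF A POLYNOMIAL

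The first lemma is classical. Its second part is a case of the Remez inequality.

LEMMA 1. *Let $0\ne S\in\mathcal T_n$ and $0<\delta\le1$. Then $\log|S|\le n\delta+P_\delta\log|S|$. If $|S(t)|\le b$ for $\langle t\rangle\ge\delta$, then $\|S\|\le e^{4n\delta}b$.*

*Proof.* By reflecting zeros in the unit circle we can write $|S(x)|=|q(e^{ix})|$, where $q$ has degree at most $2n$ and no zeros in $|z|<1$. Then $P_\delta\log|S|(x)=\log|q(e^{-\delta+ix})|$, and (4) gives the first assertion. For the second we may assume $b=1<\|S\|$. At a maximum point of $|S|$, the first assertion and (3) give $\log\|S\|\le n\delta+\frac34\log\|S\|$.

The next lemma is a converse. It is proved by discretizing a logarithmic potential at centers of mass, a method used by Totik [12]. For related results see [1, 6].

LEMMA 2. *Let $0<\delta\le1$ and $B\ge1$. Let $u$ be continuous and periodic, with*
$$u\le P_\delta u+B,\qquad \omega(u,\delta)\le B.$$
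*There is a polynomial $q$ of degree at most $17B/\delta$, without zeros in $|z|\le1$, such that $\bigl|\log|q(e^{ix})|-u(x)\bigr|\le16B$ for all $x$.*

*Proof.* Write $Qv=P_\delta v-v$. For $1\le\tau\le2$ the kernel $\tau p_\delta-p_{\tau\delta}$ is nonnegative. Its integral is $\tau-1$, and its integral against $|t|/\delta$ is $(2\tau/\pi)\log\tau<1$. Integrating $v(x+t)-v(x)$ against it, we get for any continuous periodic $v$
$$|P_{\tau\delta}v-v-\tau Qv|\le2\,\omega(v,\delta).\tag{5}$$
The case $\tau=2$ shows that $|Q^2u|\le2B$.

Now put
$$v=u-\tfrac32Qu,\qquad U=\int_1^2P_{\tau\delta}v\,d\tau.$$
Then $\omega(v,\delta)\le4B$ and $Qv=Qu-\frac32Q^2u\ge-4B$. By (5), $U$ is within $8B$ of $v+\frac32Qv=u-\frac94Q^2u$. Thus $|U-u|\le25B/2$.

Let $N=\lceil16B/\delta\rceil$, $r=e^{-\delta}$, and
$$\sigma=\frac N{2\pi}+\frac{Qv}{\pi\delta},\qquad \lambda(t)=\log|1-re^{it}|=-\sum_{j\ge1}\frac{r^j}{j}\cos jt.$$
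The integral of $\sigma$ over a period is $N$, and $\sigma\ge4B/(\pi\delta)\ge1/\delta$. For $j\ne0$,
$$\frac{r^{|j|}(1-r^{|j|})}{|j|\delta}=\int_1^2e^{-\tau\delta|j|}\,d\tau.$$
Comparison of Fourier coefficients therefore shows that, for some constant $c$,
$$U(x)=c+\int_0^{2\pi}\lambda(x-t)\,\sigma(t)\,dt.$$

Divide $[0,2\pi]$ into intervals $I_1,\dots,I_N$ on each of which $\sigma$ has integral 1. Their lengths are at most $\delta$. Let $t_j=\int_{I_j}t\,\sigma(t)\,dt$. When $\lambda(x-t)$ is expanded about $t=t_j$, the linear term integrates to zero against $\sigma$ on $I_j$. So
$$\Bigl|\int_{I_j}\lambda(x-t)\,\sigma(t)\,dt-\lambda(x-t_j)\Bigr|\le\delta\int_{I_j}|\lambda''(x-t)|\,dt.$$
Since $|\lambda''(t)|\le r/|1-re^{it}|^2$, these errors add up to at most $\pi$, by (2). As $25B/2+\pi\le16B$, we can take $q(z)=e^c\prod_j(1-re^{-it_j}z)$.

We also need a weighted Jackson–Favard inequality. Such inequalities are known for doubling weights (see [7]), but here the constant must be independent of the weight. The proof replaces the Cauchy kernel by a polynomial, as in the method of pseudoanalytic extension [5].

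LEMMA 3. *Let $q$ have degree at most $N$ and no zeros in $|z|\le1$. Let $k\ge2$ and $m\ge1$ be integers. If $G\in C^k$ is real and periodic and $|G^{(k)}(x)|\le|q(e^{ix})|$ for all $x$, there is $T\in\mathcal T_{N+2m}$ with*
$$|G(x)-T(x)|\le2m^{-k}|q(e^{ix})|\qquad\text{for all }x.$$

*Proof.* We have $G=\hat G(0)+2\operatorname{Re}G_-$, where $G_-(x)=\sum_{j\ge1}\hat G(-j)e^{-ijx}$. Put $\xi=e^{ix}$, $z=e^{-\tau+it}$ and $s=z/\xi$. Termwise integration, justified since $\sum j^{-k}<\infty$, gives
$$G_-(x)=\frac{i^k}{2\pi}\int_0^\infty\!\!\int_0^{2\pi}G^{(k)}(t)\,\frac{\tau^{k-1}}{(k-1)!}\,\frac{s}{1-s}\,dt\,d\tau.$$
Let
$$R=\frac{q(\xi)}{q(z)}\,s^{N+m}\,\frac{1-s^m}{m(1-s)},$$
and split the integral by writing $1=R+(1-R)$.

By (4), $|q(z)|\ge|s|^N|G^{(k)}(t)|$. Hence
$$\Bigl|G^{(k)}(t)\,\frac{sR}{1-s}\Bigr|\le|q(\xi)|\,\frac{2e^{-m\tau}}{m}\,\frac{|s|}{|1-s|^2}.$$
By (2), the part containing $R$ converges absolutely and has modulus at most
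$$\frac{|q(\xi)|}{m}\int_0^\infty\frac{\tau^{k-2}e^{-m\tau}}{(k-1)!}\,d\tau=\frac{|q(\xi)|}{(k-1)m^k}.$$

For fixed $z$, $R$ is a polynomial in $1/\xi$ of degree less than $N+2m$, and it equals 1 at $\xi=z$. So $s(1-R)/(1-s)$ is also a polynomial in $1/\xi$ of degree less than $N+2m$. The part containing $1-R$ converges absolutely for every $x$, and is therefore such a polynomial itself. Let $T$ be $\hat G(0)$ plus twice its real part.

## THE DEGREE OF APPROXIMATION

DEFINITION. Let $0<\delta\le1$ and $h=\omega(\delta)$, and let $J$ have length greater than $4h$. Put
$$\ell(y)=\log|\phi^{-1}(y+h)-\phi^{-1}(y-h)|,$$
$$\Lambda(\delta)=1+\sup_{f\in H^\omega(J_{2h})}\ \int_{-\infty}^{\infty}\bigl[\ell(f(0))-\ell(f(t))\bigr]\,p_\delta(t)\,dt.$$

Thus $1\le\Lambda(\delta)\le\infty$, and $\Lambda(\delta)=1$ if $\phi$ is linear. The following theorem says that $\Lambda(\delta)$ is the factor by which the transformation multiplies the degree.

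THEOREM 1. *Let $\phi$ be any order function and $\omega$ any modulus of continuity. Let $0<\delta\le1$, and let $J$ have length greater than $4\omega(\delta)$.*

(i) *If $n\le\Lambda(\delta)/(6\delta)$, then $E_n\ge\omega(\delta)/4$.*

(ii) *If $n\ge900\,\Lambda(\delta)/\delta$, then $E_n\le8\,\omega(\delta)$.*

No attempt is made to get good constants. Each part needs a comparison of $\mu$ on neighboring intervals. In this section $h=\omega(\delta)$ and $\Lambda=\Lambda(\delta)$.

LEMMA 4. *Let $0<\delta\le1$ and $E_n<h/4$. Let $I$ be an admissible interval of length $h$, and $I'$ its left or right half. Then $\mu(I)\le e^{4n\delta}\mu(I')$ and $n\delta>2$.*

*Proof.* Let $y$ be the midpoint of $I$. The function
$$f(t)=y+3h/4-\min\{h,\omega(\langle t\rangle)\}$$
is in $H^\omega(J)$. It equals $y+3h/4$ at 0, and $y-h/4$ for $\langle t\rangle\ge\delta$. Choose $T\in\mathcal T_n$ with $\|f-\phi(T)\|<h/4$, and let $S=T-\gamma(y-h/2)$. By (1), $S(0)\ge\mu(I)$, while $0\le S(t)\le\mu[y-h/2,y]$ for $\langle t\rangle\ge\delta$. Lemma 1 gives the inequality for the left half. For the right half use $2y-f$.

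Suppose that $(n+1)\delta\le\pi$. Let $Z$ be the set of integer multiples of $2\pi/(n+1)$. The function
$$y-h/2+\min\{h,\omega(\operatorname{dist}(t,Z))\}$$
is in $H^\omega(J)$ and takes the values $y\mp h/2$ alternately at the points $j\pi/(n+1)$. If $\phi(T)$ is within $h/4$ of it, then $T-\gamma(y)$ changes sign at least $2n+2$ times in a period. This is impossible for $T\in\mathcal T_n$. Hence $n\delta>\pi-1>2$.

LEMMA 5. *If $y,z\in J_{2h}$ and $|y-z|\le h$, then $|\ell(y)-\ell(z)|\le4\Lambda$.*

*Proof.* Assume $\ell(y)\ge\ell(z)$ and take
$$f(t)=y+\operatorname{sgn}(z-y)\min\{|z-y|,\omega(\langle t\rangle)\}.$$
The interval $[f(t)-h,f(t)+h]$ is covered by $[y-h,y+h]$ and $[z-h,z+h]$, so $\ell(f(t))\le\ell(y)+\log2$. Also $f(t)=z$ for $\langle t\rangle\ge\delta$. By (3),
$$\Lambda-1\ge\tfrac14(\ell(y)-\ell(z))-\log2.$$

*Proof of Theorem 1.* (i) Suppose that $E_n<h/4$, and let $f\in H^\omega(J_{2h})$. Choose $T_\pm\in\mathcal T_n$ with $\phi(T_\pm)$ within $h/4$ of $f\pm5h/4$, and put $S=T_+-T_-$. By (1), at every point
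$$\mu[f-h,f+h]\le S\le\mu[f-3h/2,f+3h/2].$$
The intervals $[f+h/2,f+3h/2]$ and $[f-3h/2,f-h/2]$ are admissible. Applying Lemma 4 to them, we get
$$\ell\circ f\le\log S\le\ell\circ f+4n\delta.$$
By Lemma 1,
$$\ell(f(0))\le n\delta+(P_\delta\log S)(0)\le5n\delta+P_\delta(\ell\circ f)(0).$$
Thus $\Lambda\le1+5n\delta$. Since $n\delta>2$ by Lemma 4, we have $\Lambda<6n\delta$, contrary to hypothesis.

(ii) Let $f\in H^\omega(\bar J)$. If $J$ has length at most $10h$, a constant approximates $f$ within $5h$. Otherwise let $g(x)$ be the point of the closure of $J_{5h}$ nearest to $f(x)$. Then $g\in H^\omega(J_{4h})$ and $\|f-g\|\le5h$.

Put $u=\ell\circ g$. The definition of $\Lambda$, applied to the translates of $g$, gives $u\le P_\delta u+\Lambda$. Lemma 5 gives $\omega(u,\delta)\le4\Lambda$. Lemma 2, with $B=4\Lambda$, now yields $q$ of degree $N\le68\Lambda/\delta$ with
$$\bigl|\log|q(e^{ix})|-u(x)\bigr|\le64\Lambda.$$

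Let $k=\lceil136\Lambda\rceil$. Let $G$ be obtained from $\gamma\circ g$ by taking the mean over $[x-\delta/k,x+\delta/k]$ a total of $k$ times. The values $\gamma(g(t))$ with $|t-x|\le\delta$ lie in $[\gamma(g(x)-h),\gamma(g(x)+h)]$, an interval of length $e^{u(x)}$. Now $G(x)$ is a mean of these values, and $G^{(k)}(x)$ is $(k/2\delta)^k$ times a $k$th difference of them. Hence
$$\gamma(g-h)\le G\le\gamma(g+h),\qquad |G^{(k)}|\le(k/\delta)^ke^u.\tag{6}$$

Apply Lemma 3 to the polynomial $(k/\delta)^ke^{64\Lambda}q$, with $m=\lceil3k/\delta\rceil$. We obtain $T$ of degree at most $N+2m\le892\Lambda/\delta\le n$ such that
$$|G-T|\le2\cdot3^{-k}e^{128\Lambda+u}\le e^{-k+128\Lambda+u}\le e^{u-8\Lambda}.$$
By Lemma 5, $\ell(g\pm2h)\ge u-8\Lambda$. So $|G-T|$ exceeds neither $\mu[g+h,g+3h]$ nor $\mu[g-3h,g-h]$. With (6) this gives
$$\gamma(g-3h)\le T\le\gamma(g+3h).$$
By (1), $\|g-\phi(T)\|\le3h$, and therefore $\|f-\phi(T)\|\le8h$.

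## JACKSON'S INEQUALITY

DEFINITION. The *quasisymmetry constant* $K$ is the supremum of $\mu(I)/\mu(I')$, where $I$ is admissible and $I'$ is its left or right half. The *Jackson constant* $C_\phi$ is the least $C$ such that
$$\rho_n(f)\le C\,\omega(f,1/n)$$
for all $n\ge1$ and all continuous periodic $f$ with values in $\bar J$. It is $\infty$ if there is no such $C$.

Both constants depend on $J$, and $2\le K\le\infty$.

THEOREM 2. *Let $\phi$ be an order function. Then $C_\phi$ is finite if and only if $K$ is finite. More precisely, there is an absolute constant $C_0$ such that*
$$\tfrac1{24}\log K\le C_\phi\le C_0\log K.$$

*Proof.* Let $C_\phi<\infty$ and $n=\lfloor4C_\phi\rfloor+1$. Given an admissible interval $I$ of length $h$, take $\omega(t)=ht$ and $\delta=1$. Then $E_n\le C_\phi h/n<h/4$. Since $I$ is arbitrary, Lemma 4 gives $\log K\le4n$ and $n\ge3$. Hence $4C_\phi\ge n-1\ge2n/3$, and $\log K\le24C_\phi$.

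Now let $K<\infty$. Let $\omega,\delta,h$ be as in the definition of $\Lambda$, and let $y<z$ lie in $J_{2h}$. Put $a=y-2h$ and $b=z+2h$. The intervals
$$I(s)=[a+s,a+3s],\qquad h\le s\le(b-a)/4,$$
are admissible. They lead from $[y-h,y+h]$ to the middle half of $[a,b]$. If $s\le s'\le3s/2$, each of $I(s)$ and $I(s')$ contains the left or the right half of the other, so their measures differ by a factor of at most $K$. A similar chain leads from $[z-h,z+h]$ to the same middle half. Therefore
$$|\ell(y)-\ell(z)|\le2\log K\,\Bigl\lceil\log_{3/2}\Bigl(1+\frac{|y-z|}{4h}\Bigr)\Bigr\rceil.$$
For $f\in H^\omega(J_{2h})$ we have $|f(t)-f(0)|\le h(1+|t|/\delta)$. The integral of $\log(2+|t|/\delta)\,p_\delta(t)$ is finite and independent of $\delta$. Hence $\Lambda(\delta)\le C_1\log K$, with $C_1$ absolute.

Given a nonconstant $f$ and $n\ge1$, take $\omega=\omega(f,\cdot)$ and $\delta=900C_1(\log K)/n$. If $\delta\le1$ and $J$ has length greater than $4\omega(\delta)$, Theorem 1 gives $\rho_n(f)\le8\omega(\delta)$. In the other cases the range of $f$ has length at most $4\omega(\delta)$, and a constant gives the same bound. Thus
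$$\rho_n(f)\le8(1+900C_1\log K)\,\omega(f,1/n).$$
For constant $f$ we have $\rho_n(f)=0$.

COROLLARY. *The condition $K<\infty$ is necessary and sufficient for the existence of $C$ such that*
$$\inf_{\deg p\le n}\ \max_{[-1,1]}|F-\phi(p)|\le C\,\omega(F,1/n)$$
*for all $n\ge1$ and all continuous $F:[-1,1]\to\bar J$, where $p$ is a real algebraic polynomial.*

*Proof.* By monotonicity of $\phi$, replacing $T$ by its even part does not increase the error in approximating an even function. So the left side is $\rho_n(F\circ\cos)$. Since $\omega(F\circ\cos,t)\le\omega(F,t)$, sufficiency follows from Theorem 2.

For necessity, let $I$ be admissible with midpoint $y$ and length $h$. Take
$$F(x)=y-h/4+h\,\frac{\max\{x-\cos1,\,0\}}{1-\cos1},$$
which has Lipschitz constant less than $3h$. If $n>12C$, both $F\circ\cos$ and $2y-F\circ\cos$ have deviation less than $h/4$. They can replace $f$ and $2y-f$ in the proof of Lemma 4, with $\delta=1$. Hence $K\le e^{4n}$.

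*Remark.* Let $\phi$ be an increasing homeomorphism of the line and $J=\mathbb R$. Beurling and Ahlfors [2] proved that $K<\infty$ if and only if $\gamma$, or equivalently $\phi$, extends to a quasiconformal map of the upper half-plane onto itself. Jackson's inequality therefore characterizes the boundary values of these maps. They also showed that such a homeomorphism can have derivative zero almost everywhere.

## EXAMPLES

If $\gamma$ is convex or concave, $\ell$ is monotone. In the definition of $\Lambda$ it is then enough to use the functions $y\pm\omega(\langle t\rangle)$, truncated so as to stay in $J_{2h}$. We give three cases with $K=\infty$. The sign $\asymp$ means that the ratio of the two sides lies between positive constants, for small $\delta$ or large $n$.

(i) Let $\phi(t)=\log t$ for $t>0$ and $\phi(t)=-\infty$ otherwise, with $J=\mathbb R$. Then $\ell(y)=y+\log(2\sinh h)$, and
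$$\Lambda(\delta)=1+\int_{-\infty}^\infty\omega(\langle t\rangle)\,p_\delta(t)\,dt.$$
For fixed $\omega$ this tends to 1 as $\delta\to0$, so $E_n\asymp\omega(1/n)$ once $n$ is large enough in terms of $\omega$. But for $\omega(t)=Mt$ and $\delta=1/M$ we have $\Lambda\asymp\log M$. Thus for large $M$ a degree of order $M\log M$ is necessary to make $E_n<1/4$, and sufficient to make $E_n\le8$. In linear approximation the order is $M$.

(ii) Let $\phi(t)=e^{-1/|t|}\operatorname{sgn}t$, which is infinitely differentiable, and $J=(-e^{-2},e^{-2})$. Here $\gamma'(y)=1/(|y|\log^2|y|)$ decreases in $|y|$, and $\mu(J)=1$. Put $L=\log(1/h)$. For $y\in J_{2h}$ we have $e^{\ell(y)}\ge2h\gamma'(|y|+h)$. Also $e^{\ell(y)}\le1$, and $e^{\ell(y)}\le2h\gamma'(|y|-h)$ if $|y|\ge2h$. These bounds give
$$2L^{-2}\le(1+|y|/h)\,e^{\ell(y)}\le3.$$
Hence $\ell(y)-\ell(z)\le\log(3L^2/2)+\log(1+|y-z|/h)$, and $\Lambda\le2\log L+O(1)$. On the other hand $e^{\ell(0)}=2/L$ and $e^{\ell(2h)}\le2/L^2$, so Lemma 5 gives $8\Lambda\ge\log L$. For $\omega(t)=t^\alpha$, $0<\alpha\le1$, Theorem 1 yields
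$$E_n\asymp\Bigl(\frac{\log\log n}{n}\Bigr)^{\alpha}.$$

(iii) Let $\beta>0$. Let $\phi(t)=(\log t)^{-1/\beta}$ for $t>1$ and $\phi(t)=+\infty$ otherwise, with $J=(0,1)$. Then $|\gamma'(y)|=\beta y^{-\beta-1}\exp(y^{-\beta})$ is decreasing. The oscillation of $\ell$ on $J_{2h}$ is at most $\log|\gamma'(h)/\gamma'(1)|=O(h^{-\beta})$, while
$$\ell(3h)-\ell(6h)\ge\log|\gamma'(4h)/\gamma'(5h)|\ge(4^{-\beta}-5^{-\beta})\,h^{-\beta}.$$
With Lemma 5 this shows that $\Lambda\asymp h^{-\beta}$. For $\omega(t)=t^\alpha$, $0<\alpha\le1$, we obtain
$$E_n\asymp n^{-\alpha/(1+\alpha\beta)}.$$
In particular, on the Lipschitz class with values in $[0,1]$, the worst error of $1/\log T$ has exact order $n^{-1/2}$.

## THE SECOND MODULUS

Let $J\ne\mathbb R$, and let $d(y)$ be the distance from $y$ to the complement of $J$. Consider the condition
$$\gamma\in C^2(J),\qquad\gamma'\ne0,\qquad d(y)\,|\gamma''(y)|\le D\,|\gamma'(y)|\quad\text{on }J.\tag{7}$$
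With $J$ the set of all finite values, it holds for $\exp$ and $\tanh$ with $D=1$, and for $1/t$ with $D=2$. It implies $K\le2e^{2D}$, because $\log|\gamma'|$ varies by at most $2D$ on an admissible interval. So the Corollary contains the estimate of Levin and Saff quoted at the start. Under (7), Lemmas 2 and 3 give more.

THEOREM 3. *Let $J\ne\mathbb R$ and let* (7) *hold. There is $C$, depending only on $D$, such that $\rho_n(f)\le C\omega_2(f,1/n)$ for all $n\ge1$ and all continuous periodic $f$ with values in $\bar J$.*

*Proof.* Let $f$ be nonconstant, $0<\delta\le1$ and $h=\omega_2(f,\delta)$. The mean
$$f_1(x)=\delta^{-2}\int_{-\delta}^{\delta}(\delta-|t|)\,f(x+t)\,dt$$
has values in $\bar J$ and satisfies $\|f-f_1\|\le h/2$ and $|f_1''|\le h/\delta^2$. We show that $\rho_n(f)\le2h$ for $n\ge C'/\delta$, where $C'$ depends only on $D$. This is clear if $J$ has length at most $2h$.

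Otherwise map $J$ onto $J_h$ by an increasing affine map, taken to be a translation if $J$ is a half-line. Let $g$ be the image of $f_1$. Then
$$\|f-g\|\le3h/2,\qquad |g''|\le h/\delta^2,\qquad d(g)\ge h.$$
Let $a$ be a finite endpoint of $J$ and $v=|g-a|$. By Taylor's formula $v(x)+v'(x)t+ht^2/(2\delta^2)\ge0$ for all $t$, so
$$g'^2=v'^2\le2hv/\delta^2.\tag{8}$$
Thus $\sqrt v$ has Lipschitz constant at most $\sqrt h/\delta$ and is at least $\sqrt h$. It follows that $|\log v(x+t)-\log v(x)|\le2\log(1+|t|/\delta)$.

Put $u=\log\gamma'(g)$ and $G=\gamma(g)$. Since $1/d(y)\le\sum_a1/|y-a|$, the last estimate, (7) and (8) give
$$|u(x+t)-u(x)|\le4D\log(1+|t|/\delta),\qquad |G''|\le(2D+1)\,h\,\delta^{-2}e^u.$$
Lemma 2 therefore applies with $B$ depending only on $D$. Apply Lemma 3 with $k=2$ and $m=\lceil C''/\delta\rceil$, where $C''$ is large in terms of $D$. We get $T$ of degree at most $C'/\delta$ with
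$$|G-T|\le2^{-D-1}h\,e^u.$$
By (7), $\gamma'\ge2^{-D}e^u$ on $[g-h/2,g+h/2]$. So (1) gives $\|g-\phi(T)\|\le h/2$, as required.

For $n\ge C'$ take $\delta=C'/n$ and use $\omega_2(f,C'/n)\le(1+C')^2\omega_2(f,1/n)$. For $n<C'$ approximate by a constant. Indeed, the bounds on $f_1$ with $\delta=1$ show that the oscillation of $f$ is at most $(1+\pi^2/2)\,\omega_2(f,1)\le6n^2\omega_2(f,1/n)$.

## AN INVERSE THEOREM

Let $J=\mathbb R$ and $\nu(y,h)=\mu[y-h,y+h]$. Consider the condition
$$\nu(y,\tau h)\le D\,\tau^s\,\nu(y,h),\qquad y\in\mathbb R,\quad h>0,\quad\tau\ge1,\tag{9}$$
where $s\ge1$. If $K<\infty$, it holds with $D=K$ and $s=\log_2K$. Conversely, it implies $K\le3^sD$.

THEOREM 4. *Let $J=\mathbb R$, let* (9) *hold, and let $0<\alpha<1/s$. A continuous periodic $f$ belongs to $\operatorname{Lip}\alpha$ if and only if $\rho_n(f)=O(n^{-\alpha})$.*

*Proof.* Necessity follows from Theorem 2. For sufficiency we adapt Bernstein's dyadic argument. Choose $M>0$ and $T_j\in\mathcal T_{2^j}$, with $T_0$ constant, such that
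$$\|f-\phi(T_j)\|\le h_j=M2^{-j\alpha},\qquad j\ge0.$$
Fix $\eta>0$ and write $\Delta=\max\{|t-x|,\eta\}$. Let $R$ be the least number $R\ge1$ such that $|f(t)-f(x)|\le RM\Delta^\alpha$ for all $x,t$. It suffices to bound $R$ independently of $\eta$. Below, $C$ denotes constants depending only on $D,s,\alpha$.

Fix $x$ and put $y=f(x)$. Let $j\ge1$ and $2^{-j}\ge\eta$. For every real $t$, both $\phi(T_j(t))$ and $\phi(T_{j-1}(t))$ are within $3Rh_j(1+2^j|t-x|)^\alpha$ of $y$. By (9), $S_j=T_j-T_{j-1}$ satisfies
$$|S_j(t)|\le C\,\nu(y,Rh_j)\,(1+2^j|t-x|).$$
Bernstein's inequality [11] states that $\|F'\|\le\sigma\|F\|$ on the line for a bounded entire function $F$ of exponential type $\sigma$. Applied to $S_j(t)\sin(2^j(t-x))/(2^j(t-x))$, it gives
$$|S_j'(t)|\le C\,2^j\,\nu(y,Rh_j),\qquad |t-x|\le2^{-j}.$$

Now fix $t$, and let $i\ge0$ satisfy $\theta=2^i\Delta\le1$. For $j\le i$ we have $\nu(y,Rh_j)\le D2^{(i-j)\alpha s}\nu(y,Rh_i)$. Since $\alpha s<1$, summation over $1\le j\le i$ gives
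$$|T_i(t)-T_i(x)|\le C\,\theta\,\nu(y,Rh_i).$$
The left side is $\mu(I)$, where $I$ is the interval with endpoints $\phi(T_i(x))$ and $\phi(T_i(t))$. This interval lies within $2Rh_i$ of $y$. If it has length $2a>0$, then (9) at its midpoint gives $\nu(y,Rh_i)\le D(3Rh_i/a)^s\mu(I)$. Hence $a\le C\theta^{1/s}Rh_i$, and
$$|f(t)-f(x)|\le2h_i+2a\le\bigl(2\theta^{-\alpha}+C\theta^{1/s-\alpha}R\bigr)M\Delta^\alpha.$$

With this last $C$, choose $\varepsilon\in(0,1]$ so that $C\varepsilon^{1/s-\alpha}\le1/2$. If $\Delta\le\varepsilon$, take $i$ with $\varepsilon/2<\theta\le\varepsilon$. If $\Delta>\varepsilon$, use $|f(t)-f(x)|\le2h_0=2M$. Together these cases give $R\le2(2/\varepsilon)^\alpha+R/2$, so $R\le4(2/\varepsilon)^\alpha$.

*Remark.* The bound $1/s$ cannot be increased. The order function $\phi(t)=|t|^{1/s}\operatorname{sgn}t$ satisfies (9). The function $f=\phi(\sin x)$ has $\rho_1(f)=0$ and belongs to no class $\operatorname{Lip}\alpha$ with $\alpha>1/s$.
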